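\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Res}{\mathrm{Res}}

\begin{document}
\title{Deciding Collision Avoidance Exactly for Speed-Bounded Vehicles on Fixed Semialgebraic Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether vehicles collide depends on when they pass as well as where, and travel time along a curved path is usually a transcendental function of position. We consider any number of vehicles with compact semialgebraic bodies. Each follows a fixed semialgebraic path and chooses its speed between semialgebraic bounds, with no bound on acceleration. We prove that the existence of collision-free speed profiles is equivalent to a quantifier-free formula of difference logic in the waypoint times. The formula is read off from finitely many transition points and involves no approximation. For algebraic input its constants are $1$-periods. Using the algorithm of Sert\"oz, Ouaknine and Worrell for these numbers, we conclude that the problem is decidable, grazing contacts included, without any unproved hypothesis. We also decide the safety of symbolic turning maneuvers with fixed bounds on turn rates, and whether bodies on Kepler ellipses with algebraic data ever collide.
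\end{abstract}

\section{Introduction}

An aircraft that has been assigned a route can still avoid traffic by changing its speed. So can a car at an intersection or a robot in a warehouse. A safety argument for such a system needs to know exactly when this is possible.

Kheterpal, Tang and Jeannin~\cite{KTJ} studied one convex polygon that translates along a known planar curve past a stationary obstacle. They replaced the \emph{implicit} formulation of safety, which quantifies over the curve, by an \emph{explicit} one without quantifiers. Their observation was that the same corners bound the swept region between finitely many \emph{transition points}. They asked about higher dimensions, rotating objects, and trajectories known only through inequalities.

We take up these questions in the setting where the obstacles are themselves vehicles. Suppose that vehicle $i$ occupies the set $v_i(x)$ at position $x$ on its path, and gets there at time $T_i(x)$. The speed limits are inequalities on $T_i'$. Collisions can be avoided if and only if there are functions $T_1,\dots,T_n$ that obey these inequalities and satisfy, for all $i\ne j$,
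\begin{equation}\label{eq:implicit}
\forall x,y:\quad v_i(x)\cap v_j(y)\neq\emptyset\ \Longrightarrow\ T_i(x)\neq T_j(y).
\end{equation}

Real quantifier elimination does not apply to this statement, for two reasons. First, its outer quantifier ranges over functions. Second, even at constant speed $T_i$ is an inverse trigonometric function on a circle and, in general, an elliptic integral on a cubic spline. Numerical evaluation cannot tell a graze from a near miss, and the general decision procedures for exponential and trigonometric constraints assume Schanuel's conjecture~\cite{MW,COW}. The exact coordination algorithm of~\cite{GOL} needs polygonal conflict regions and has no lower speed limit. For curved paths, existing methods approximate the geometry or the timing~\cite{SLL,PA,AQF,Kou}.

Our starting point is that time is transcendental but its derivative is algebraic. The places where the time gap between two vehicles is extremal can therefore be found algebraically. They play the role of transition points. With three or more vehicles, the transition points of the individual conflicts are not enough, and we must add those of \emph{chains} of vehicles. We prove that nothing further is needed: if the vehicles can be timed correctly at these finitely many points, then they can be timed correctly everywhere.

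This gives an explicit formulation for any number of vehicles (Theorem~\ref{thm:main}), also with symbolic parameters (Theorem~\ref{thm:symbolic}). The bodies may lie in any dimension and may rotate as they advance. For algebraic data we obtain an unconditional procedure that decides whether collisions can be avoided, computes optimal times exactly, and produces a safe schedule (Theorem~\ref{thm:decide}). Theorems~\ref{thm:verify} and~\ref{thm:periodic} decide safety for a class of symbolic maneuvers and for periodic motion over unbounded time. Throughout, vehicles neither leave their paths nor reverse, contact counts as collision, and acceleration is not bounded.

\section{Overview}

\subsection{Trajectories}
Take two axis-parallel squares of side $1$. The first turns along a quarter circle at speed $1$, with center $(x,\sqrt{1-x^2})$ for $x\in[0,1]$. The second flies straight at speed $\frac12$, with center $(y,\frac12)$ for $y\in[-2,3]$. If they enter at times $\tau_1$ and $\tau_2$, then
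\[
T_1(x)=\tau_1+\arcsin x,\qquad T_2(y)=\tau_2+2y+4 .
\]

\subsection{Implicit Formulation}
The squares overlap exactly when $|x-y|\le 1$. So the encounter is safe if and only if
\[
\forall x,y:\quad |x-y|\le 1\ \Longrightarrow\ \tau_1-\tau_2\neq 2y+4-\arcsin x .
\]

\subsection{Explicit Formulation}
The conflict region is connected, so the values of $2y+4-\arcsin x$ on it fill an interval. The least value is at $(0,-1)$. The greatest is on the line $y=x+1$, at the solution of the algebraic equation $2=1/\sqrt{1-x^2}$. Hence the encounter is safe if and only if
\[
\tau_1-\tau_2<2\quad\text{or}\quad \tau_1-\tau_2>6+\sqrt3-\pi/3 .
\]

A second example shows why pairs do not suffice. Three vehicles move along $[0,1]$. Vehicles 1 and 3 have speed $1$, and vehicle 2 has any speed in $[\frac14,4]$. Vehicle 1 must pass $x$ before vehicle 2 reaches $\varphi(x)=(x+x^2)/2$. Vehicle 2 must pass $y$ before vehicle 3 reaches $y$.

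At either extreme speed of vehicle 2, both time gaps are monotone. Looking at pairs, one would therefore check only the end points, and those checks can be met whenever $\tau_1<\tau_2<\tau_3$. But the two requirements together imply $\tau_1+x<\tau_3+\varphi(x)$. At $x=\frac12$ this says $\tau_3-\tau_1>\frac18$. The point $x=\frac12$ is a transition point of the chain $1,2,3$.

\section{Algorithm}\label{sec:algorithm}

\subsection{Preliminaries}
A set is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. Our equivalence theorem allows real coefficients. Whenever we speak of computing, all input coefficients are real algebraic numbers. We freely use quantifier elimination, cylindrical decomposition into $C^1$ cells, and algebraic sample points~\cite{BPR}.

An \emph{encounter} has $n$ vehicles. The positions of vehicle $i$ form a copy $I_i$ of $[0,1]$. We write $D$ for the disjoint union of the $I_i$. An inequality between points of $D$ always implies that they belong to the same vehicle. The set $\{(x,z):z\in v_i(x)\}\subset I_i\times\RR^d$ is compact and semialgebraic. Hence so are the \emph{conflict sets}
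\[
C_{ij}=\{(x,y)\in I_i\times I_j: v_i(x)\cap v_j(y)\ne\emptyset\}.
\]
This is all that we use about the bodies.

Vehicle $i$ has two \emph{paces} $a_i\le b_i$, which are positive, integrable, semialgebraic functions on $I_i$. For a path $\gamma$ and speed limits $s_{\min}(x)\le s_{\max}(x)$, they are $|\gamma'|/s_{\max}$ and $|\gamma'|/s_{\min}$, with arbitrary positive values at finitely many exceptional points. The \emph{clocks} of the vehicle are
\[
A_i(x)=\int_0^x a_i,\qquad B_i(x)=\int_0^x b_i .
\]
We drop the index when the argument determines it. A prescribed speed profile is the case $a_i=b_i$. We also allow vehicles that \emph{may stop}. Such a vehicle has only the pace $a_i$ and the clock $A_i$, and all bounds involving $B_i$ are omitted.

A \emph{schedule} is a function $T:D\to\RR$ such that, whenever $x<y$,
\begin{equation}\label{eq:schedule}
A(y)-A(x)\ \le\ T(y)-T(x)\ \le\ B(y)-B(x).
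\end{equation}
It is strictly increasing on each $I_i$, and continuous there unless vehicle $i$ may stop. The vehicle is at $x$ during the time interval $[T(x-),T(x+)]$, where we put $T(0-)=T(0)$ and $T(1+)=T(1)$. The schedule is \emph{safe} if the intervals of $x$ and $y$ are disjoint for every $(x,y)\in C_{ij}$, $i\neq j$. For continuous schedules this is~\eqref{eq:implicit}.

Finally, we fix a finite set $W\subset D$ of \emph{waypoints} that contains the entry position of every vehicle. A vector $\tau\in\RR^W$ is \emph{resolvable}, written $\Res(\tau)$, if some safe schedule has $T|_W=\tau$. This is our implicit formulation. Deadlines and time windows are linear constraints on $\tau$.

\subsection{Passing Orders}
Write each $C_{ij}$ with $i<j$ as a finite union of connected, compact, semialgebraic sets, called \emph{zones}. One can take its components, or the closures of its cells. A \emph{passing order} $\pi$ chooses, for each zone, which of its two vehicles goes first. Let $E_\pi$ consist of the pairs in all zones, each written with the position of the chosen vehicle first.

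More generally, a \emph{precedence} is any compact semialgebraic set $E\subset\bigcup_{i\ne j}I_i\times I_j$. A schedule \emph{respects} $E$ if $T(x+)<T(y-)$ for all $(x,y)\in E$. The next steps treat one precedence at a time.

\subsection{Chains of Vehicles}
A \emph{chain} from $x$ to $y$ is a sequence of pairs $(x_1,y_1),\dots,(x_m,y_m)\in E$, with $m\ge1$, such that
\[
x\le x_1,\qquad y_k\le x_{k+1}\ \ (k<m),\qquad y_m\le y .
\]
It is \emph{simple} if the $m+1$ vehicles that it visits are distinct. Let $R$ be the set of pairs $(x,y)$ joined by a simple chain. Simple chains have $m<n$, so $R$ is compact, semialgebraic and computable. It contains $E$. We say that $E$ \emph{deadlocks} if $R$ contains both $(x,y)$ and $(y,x)$ for some $x,y$.

\subsection{Transition Points}\label{sec:transition}
For each $i\ne j$, take a cylindrical decomposition of the square $I_i\times I_j$ that is compatible with $R$ and with all lines $x=c$ and $y=c$, where $c$ is an end point, a waypoint, or a discontinuity of a pace of the vehicle concerned. Call a cell an \emph{arc} if it is a graph $y=\varphi(x)$ over an open interval. Refine the decomposition so that, on each arc,
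\begin{itemize}
\item $\varphi$ is $C^1$ and $\varphi'$ has constant sign;
\item for every pace $f$ of vehicle $i$ and every pace $g$ of vehicle $j$, the function
\begin{equation}\label{eq:slope}
g(\varphi(x))\,\varphi'(x)-f(x)
\end{equation}
has constant sign;
\item both end points are $0$-cells.
\end{itemize}
Zero counts as a sign. The functions involved are semialgebraic, so finitely many cuts suffice. The \emph{transition points} are the $0$-cells that lie in $R$. We denote their set by $K$. The construction uses the paces and never evaluates a clock.

\subsection{Generic Explicit Formulation}
Let $P\subset D$ consist of the end points, the waypoints, and both coordinates of all transition points. Introduce one real variable $t_p$ for each $p\in P$, and consider the finite system
\begin{equation}\label{eq:finite}
\begin{gathered}
t_w=\tau_w\ \ (w\in W),\qquad t_x<t_y\ \ ((x,y)\in K),\\
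A(q)-A(p)\le t_q-t_p\le B(q)-B(p),
\end{gathered}
\end{equation}
where $p<q$ runs over consecutive points of $P$.

\begin{theorem}\label{thm:main}
For an encounter, a precedence $E$ and $\tau\in\RR^W$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some schedule with $T|_W=\tau$ respects $E$.
\item[(ii)] Some continuous schedule with $T|_W=\tau$ respects $E$.
\item[(iii)] $E$ does not deadlock, and \eqref{eq:finite} has a solution.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:explicit}
\Res(\tau)\iff\bigvee_{\pi}\Phi_\pi(\tau),
\end{equation}
where $\pi$ runs over the passing orders for which $E_\pi$ does not deadlock. Each $\Phi_\pi$ is a finite conjunction of inequalities $\tau_w-\tau_{w'}\ge c$ and $\tau_w-\tau_{w'}>c$. Each constant $c$ is an integer combination of clock values at the points $P$ of $E_\pi$.
\end{theorem}

The formula $\Phi_\pi$ comes from \eqref{eq:finite} by Fourier--Motzkin elimination of the $t_p$. This only adds difference constraints to one another, so it needs no comparison of constants. We allow $w=w'$.

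\section{Proof of Equivalence}\label{sec:proof}

The implication (ii)$\Rightarrow$(i) is trivial, and completeness, (i)$\Rightarrow$(iii), is short. The work lies in soundness, (iii)$\Rightarrow$(ii). Interpolating a solution of~\eqref{eq:finite} need not give a safe schedule. We use the interpolant only to show that no cycle of timing constraints is violated, and then build a different schedule from that fact.

\subsection{Proof Preliminaries}

\begin{lemma}\label{lem:order}
A schedule is safe if and only if it respects $E_\pi$ for some passing order $\pi$.
\end{lemma}
\begin{proof}
Respecting $E_\pi$ implies safety. Conversely, $T(x+)$ is upper semicontinuous in $x$ and $T(x-)$ is lower semicontinuous. So the conditions $T(x+)<T(y-)$ and $T(y+)<T(x-)$ define disjoint open sets. If $T$ is safe, these sets cover each zone. A zone is connected, so it lies in one of them.
\end{proof}

Thus \eqref{eq:explicit} follows from the equivalence of (i) and (iii). If $T$ respects $E$, then following a chain shows that $T(x)<T(y)$ for all $(x,y)\in R$. So $E$ does not deadlock, and $t_p=T(p)$ solves~\eqref{eq:finite}. This proves completeness.

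\begin{lemma}\label{lem:trans}
Suppose that $E$ does not deadlock, and let $(x,y),(y,z)\in R$. If $x$ and $z$ belong to the same vehicle, then $x<z$. Otherwise $(x,z)\in R$.
\end{lemma}
\begin{proof}
If $z\le x$, a simple chain from $y$ to $z$ is also one from $y$ to $x$, which gives a deadlock. This proves the first claim.

For the second, concatenation gives a chain from $x$ to $z$. Take a shortest one, and suppose that it is not simple. Among all pairs of visits to a common vehicle, choose a closest pair. The chain leaves that vehicle at some $x_k$ and returns at $y_l$, with $l>k$. By this choice, both $(x_k,y_k)$ and $(y_k,y_l)$ are in $R$. The first claim gives $x_k<y_l$. Deleting the pairs numbered $k$ to $l$ therefore leaves a shorter chain from $x$ to $z$. It is nonempty because $x$ and $z$ belong to different vehicles. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:slide}
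Let $F$ be a clock of vehicle $i$ and $G$ a clock of vehicle $j$. From every point of $R\cap(I_i\times I_j)$ there is a continuous path in $R$ to a point of $K$ along which $G(y)-F(x)$ does not increase. Every weak inequality between $x$ or $y$ and a waypoint that holds at the start holds along the whole path.
\end{lemma}
\begin{proof}
If the point is in a $2$-cell or a vertical $1$-cell, lower $y$ until it reaches an arc or a $0$-cell. This decreases $G(y)$. On an arc, the derivative of $G(\varphi(x))-F(x)$ is~\eqref{eq:slope}, so this function is monotone. Follow the arc to an end point in a direction in which it does not increase.

Each stage stays in the closure of the cell in which it begins. Since $R$ is closed, the path stays in $R$. Since the cells are compatible with the lines through the waypoints, the weak inequalities persist.
\end{proof}

From now on assume (iii), and let $(t_p)$ solve~\eqref{eq:finite}. Between consecutive points $p<q$ of $P$, put
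\begin{equation}\label{eq:interp}
\begin{split}
S(x)=t_p&+(1-\mu)\,(A(x)-A(p))\\
&+\mu\,(B(x)-B(p)),
\end{split}
\end{equation}
with $\mu\in[0,1]$ chosen so that $S(q)=t_q$. For a vehicle that may stop, use $S(x)=t_p+\mu(A(x)-A(p))$ with $\mu\ge1$. Then $S$ is a continuous schedule, and
\begin{equation}\label{eq:S}
S|_W=\tau,\qquad S(x)<S(y)\quad\text{for all }(x,y)\in K.
\end{equation}

In the next two subsections no vehicle may stop. About $K$ they use only that it is a finite subset of $R$ that satisfies Lemma~\ref{lem:slide} and~\eqref{eq:S}.

\subsection{Cycle Proof}\label{sec:cycle}
For positions $x,y$ of one vehicle, put
\[
\ell(x,y)=\min\{A(y)-A(x),\ B(y)-B(x)\}.
\]
The minimum is the first term if $x\le y$, and the second if $x\ge y$. A function $T$ is a schedule exactly when $T(y)-T(x)\ge\ell(x,y)$ for all such $x,y$. Also
\begin{equation}\label{eq:super}
\ell(x,z)\ge\ell(x,y)+\ell(y,z).
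\end{equation}

We use two kinds of \emph{links}. A \emph{precedence link} is a pair $(x,y)\in R$, with weight $0$. A \emph{waypoint link} is a pair $(w,w')\in W\times W$, with weight $\tau_{w'}-\tau_w$. A \emph{cycle} is a nonempty cyclic sequence of links $(x_k,y_k)$ in which $y_k$ and $x_{k+1}$ always belong to the same vehicle. Its weight is the sum of the link weights and of the terms $\ell(y_k,x_{k+1})$.

\begin{lemma}\label{lem:cycle}
There is $\delta>0$ such that every cycle has weight at most $0$, and every cycle with a precedence link has weight at most $-\delta$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ with two properties. First, $S(y)-S(x)\ge\delta$ for all $(x,y)\in K$. Second, $\ell(x,z)\ge\delta$ whenever $(x,y),(y,z)\in R$ and $x,z$ belong to the same vehicle. The second is possible because these triples form a compact set, on which $x<z$ by Lemma~\ref{lem:trans}.

We use induction on the number of links and, within that, on the number of precedence links outside $K$. Two consecutive precedence links \emph{touch} if they have the form $(x,y),(y,z)$.

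\emph{Case 1: all precedence links are in $K$.} Each term of the weight is at most the corresponding increment of $S$. For a precedence link it is smaller by at least $\delta$. The increments sum to zero around the cycle.

\emph{Case 2: two links $(x,y),(y,z)$ touch.} If $x$ and $z$ belong to different vehicles, replace the two links by $(x,z)$, which is in $R$ by Lemma~\ref{lem:trans}. The new cycle has the same weight, fewer links, and a precedence link, so induction applies.

If $x$ and $z$ belong to the same vehicle, then $\ell(x,z)\ge\delta$. If there are no other links, the weight is $\ell(z,x)\le-\ell(x,z)\le-\delta$. Otherwise delete the two links. By~\eqref{eq:super} the weight rises by at least $\delta$, and by induction the new weight is at most $0$. Note that this case uses the induction hypothesis only for cycles with fewer links.

\emph{Case 3: no links touch, and a precedence link $(x_k,y_k)\in I_i\times I_j$ is outside $K$.} Since $i\ne j$, it is not the only link. We will move it and keep all other links fixed. Let $F=A_i$ if $y_{k-1}\le x_k$, and $F=B_i$ otherwise. Let $G=A_j$ if $y_k\le x_{k+1}$, and $G=B_j$ otherwise. The terms of the weight that depend on this link are
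\begin{equation}\label{eq:moving}
F(x_k)-F(y_{k-1})+G(x_{k+1})-G(y_k).
\end{equation}
Move the link along the path of Lemma~\ref{lem:slide}, and stop early if it comes to touch a neighboring precedence link.

During this motion $x_k$ stays weakly on the side of $y_{k-1}$ that determined $F$, and $y_k$ stays weakly on the side of $x_{k+1}$ that determined $G$. For a neighboring precedence link, this follows from continuity and the stopping rule. For a neighboring waypoint link, it is the last assertion of Lemma~\ref{lem:slide}. So~\eqref{eq:moving} remains valid, and the weight does not decrease. At the end, either Case 2 applies, or one more link is in $K$ and induction applies. Hence the final weight, and with it the original weight, is at most $-\delta$.
\end{proof}

\subsection{Constructing the Schedule}\label{sec:construct}
A \emph{walk} from $x$ to $y$ is a sequence of $m\ge0$ links $(x_k,y_k)$ such that $y_k$ and $x_{k+1}$ belong to the same vehicle for $0\le k\le m$, where $y_0=x$ and $x_{m+1}=y$. Its weight is the sum of the link weights and of the $m+1$ terms $\ell(y_k,x_{k+1})$. Let $L(x,y)$ be the supremum of these weights.

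Every vehicle has a waypoint, so $L(x,y)>-\infty$ for all $x,y\in D$. By~\eqref{eq:super} and Lemma~\ref{lem:cycle},
\[
L(x,z)\ge L(x,y)+L(y,z),\qquad L(x,x)=0 .
\]
In particular $L$ is finite. Fix $w_0\in W$. For each $u\in D$ define
\[
T_u(x)=L(u,x)-L(u,w_0)+\tau_{w_0}.
\]
Then $T_u(y)-T_u(x)\ge L(x,y)$. Walks without links show that $T_u$ is a schedule, and hence continuous. Single waypoint links, taken in both directions, show that $T_u|_W=\tau$. Single precedence links show that $T_u(x)\le T_u(y)$ on $R$.

It remains to make the last inequality strict. Let $(x,y)\in R$. Every walk from $y$ to $x$ is closed by the link $(x,y)$ into a cycle of the same weight. Lemma~\ref{lem:cycle} gives
\[
T_y(y)-T_y(x)=-L(y,x)\ge\delta .
\]
So $T_y$ satisfies the strict inequality on a neighborhood of $(x,y)$. Finitely many such neighborhoods cover the compact set $R$. The average $T$ of the corresponding schedules is a continuous schedule with $T|_W=\tau$, and $T(x)<T(y)$ on all of $R\supset E$. (If $R$ is empty, take $T=S$.) This proves (ii) when no vehicle may stop.

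\subsection{Vehicles That May Stop}
Give each vehicle that may stop the second pace $b_i=Ma_i$, where $M$ is large. Schedules of this new encounter are continuous schedules of the original one. The set $R$ is unchanged, and $S$ is a schedule of the new encounter once $M$ is large enough. It suffices to enlarge $K$ so that Lemma~\ref{lem:slide} holds for the new clocks while~\eqref{eq:S} still holds.

For Lemma~\ref{lem:slide}, it is enough to add points that cut each arc in $R$ into pieces on which the new functions~\eqref{eq:slope} have constant sign. If $\varphi'\le0$ on the arc, these functions are negative and no cut is needed.

Suppose that $\varphi'>0$. For original paces $f$ and $g$, the ratio $\rho=(g\circ\varphi)\varphi'/f$ is continuous and positive on the arc. Each new function has the sign of $\rho-1$, $\rho-M$ or $\rho-1/M$ for one of these ratios. The first sign is already constant. The other two are constant on any prescribed compact subarc once $M$ is large. So the cuts can be placed arbitrarily close to the end points of the arc. These end points are in $K$, and $S$ is continuous, so \eqref{eq:S} holds at the cuts for large $M$.

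There are finitely many arcs, so one $M$ serves for all of them. Sections~\ref{sec:cycle} and~\ref{sec:construct} now apply to the new encounter. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Decision Procedure}

\subsection{Comparing Travel Times}
Let $\PP$ be the set of linear combinations, with real algebraic coefficients, of integrals $\int_\alpha^\beta f$. Here $\alpha,\beta$ are real algebraic, and $f$ is an integrable semialgebraic function defined with algebraic coefficients. The set $\PP$ contains the real algebraic numbers. For algebraic input the transition points are algebraic, so all constants in~\eqref{eq:explicit} lie in $\PP$.

A \emph{$1$-period} is an integral $\int_\gamma\omega$, where $\omega$ is a rational differential on a smooth projective curve, both defined over $\overline{\mathbb Q}$, and $\gamma$ is a path with algebraic end points that avoids the poles of $\omega$. We use the following result, which rests on the transcendence theorem of Huber and W\"ustholz~\cite{HW}.

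\begin{fact}[Sert\"oz, Ouaknine and Worrell~\cite{SOW}]
There is an algorithm that, given finitely many $1$-periods, computes the space of all their linear relations with algebraic coefficients.
\end{fact}

This applies to $\PP$ as follows. Split $[\alpha,\beta]$ at algebraic points so that $f$ is an analytic branch of an algebraic function on each open piece. Its graph lifts to a path on the smooth projective model of the corresponding curve, and $\omega=f\,dx$ is regular in the interior of this path. At an end point, $\omega$ is meromorphic in a local parameter and integrable along the path, so it is regular there too. Each piece is thus a $1$-period, and the local parameters let us evaluate it to any precision.

Consequently \emph{the sign of an element of $\PP$ is computable}. We first test it for zero by the Fact. If it is nonzero, we approximate it until its sign is known.

\begin{theorem}\label{thm:decide}
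There are algorithms that take an encounter and waypoints with algebraic data and do the following.
\begin{enumerate}
\item[(a)] Decide any first-order sentence over the reals built from $\Res$ and linear inequalities with algebraic coefficients.
\item[(b)] Compute the infimum of a linear function with algebraic coefficients over any set defined by such a formula. The infimum lies in $\PP\cup\{\pm\infty\}$.
\item[(c)] Compute a safe schedule with $T|_W=\tau$ for any resolvable $\tau\in\PP^W$.
\end{enumerate}
\end{theorem}
\begin{proof}
Replace $\Res$ by~\eqref{eq:explicit} and eliminate the remaining quantifiers by the Fourier--Motzkin method. Coefficients stay algebraic, and constant terms stay in $\PP$. For (a), we are left with sign tests in $\PP$. For (b), keep the value of the objective as a free variable. It ranges over a finite union of intervals whose finite end points lie in $\PP$, and we can order these end points.

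For (c), Theorem~\ref{thm:main} provides a continuous safe schedule $T$. Take a fine algebraic grid that contains $W$ and the end points. The values of $T$ on the grid satisfy $T|_W=\tau$ and~\eqref{eq:schedule}. These conditions form a linear system with rational coefficients and constant terms in $\PP$. Since $\PP$ is a dense $\mathbb Q$-subspace of $\RR$, back-substitution after Fourier--Motzkin elimination gives solutions in $\PP$ arbitrarily near these values. Interpolate such a solution as in~\eqref{eq:interp}. By monotonicity and the continuity of $T$, the interpolant is uniformly close to $T$. It is therefore safe, because the conflict sets are compact.

Safety of a continuous computable schedule is semidecidable. Indeed, cover the conflict sets by finer and finer boxes that meet them, and try to verify on each box that the two time ranges are disjoint. We enumerate all grids and all solutions in $\PP$, and run these tests in parallel until one succeeds.
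\end{proof}

In particular, one can decide whether given time windows can be met, and compute the infimum of the completion time or of the total delay.

The zero test cannot be avoided. Every $c\in\PP$ can be written as $\int_0^1f$. Take two vehicles that enter at time $0$, have the prescribed paces $1+|f|+f$ and $1+|f|$, and conflict only at $(1,1)$. They collide if and only if $c=0$.

\subsection{Symbolic Parameters}
A \emph{family} of encounters is indexed by a semialgebraic set $\Lambda$. Its conflict sets, paces and waypoints depend semialgebraically on $\lambda\in\Lambda$. The set of vehicles that may stop is fixed.

\begin{theorem}\label{thm:symbolic}
For a family of encounters, one can compute a finite semialgebraic partition of $\Lambda$ and, for each part, one formula of the form~\eqref{eq:explicit} that is valid on that part. Its constants are integer combinations of terms $A_i(\xi(\lambda);\lambda)$ and $B_i(\xi(\lambda);\lambda)$, with $\xi$ semialgebraic.
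\end{theorem}
\begin{proof}
Run Section~\ref{sec:algorithm} with $\lambda$ as the first coordinates of every cylindrical decomposition. Use the closures of the fibers of cells as zones. The sets $R$, the deadlock condition, and the cuts and end points of Section~\ref{sec:transition} are all defined by first-order formulas in $\lambda$. After finitely many subdivisions of $\Lambda$, the zones and the deadlocking orders no longer vary, and the points of each $P$ are semialgebraic functions of $\lambda$ in a fixed order. On each part, \eqref{eq:finite} then has a fixed shape. Apply Theorem~\ref{thm:main} to every fiber.
\end{proof}

To quantify over the parameters we need a restriction. A \emph{time expression} on a semialgebraic set $U$ is a function
\[
H(u)=h(u)+\sum_{k=1}^r\int_0^{\xi_k(u)}f_k(s)\,ds ,
\]
where $h:U\to\RR$ and $\xi_k:U\to[0,1]$ are semialgebraic, and the $f_k$ are integrable semialgebraic functions that \emph{do not depend on $u$}.

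\begin{lemma}\label{lem:expr}
For a time expression $H$ with algebraic data, it is decidable whether $H(u)\le0$ for some $u\in U$.
\end{lemma}
\begin{proof}
Choose an integer $N>\sum_k\int_0^1|f_k|$. Truncating $h$ to $[-N,N]$ does not change the sign of $H$. After this, the image $\Sigma$ of $U$ under $(\xi_1,\dots,\xi_r,h)$ is semialgebraic and bounded. The function
\[
\widetilde H(\xi,z)=z+\sum_k\int_0^{\xi_k}f_k
\]
is continuous on the compact set $\overline\Sigma$.

Let $\Sigma'$ be $\Sigma$ or $\overline\Sigma$. Decompose it into $C^1$ cells on which each $\xi_k$ is either constant or stays in an open interval where $f_k$ is continuous. On a cell, $\widetilde H$ has the differential $dz+\sum_kf_k(\xi_k)\,d\xi_k$. So its critical points on that cell form a computable semialgebraic set. Decompose this critical set into $C^1$ cells, and take an algebraic sample point in each. The function $\widetilde H$ is constant on each of these smaller cells. A minimizer on $\Sigma'$ is critical on its own cell. Hence, if $\widetilde H$ has a minimum on $\Sigma'$, it attains it at a sample point.

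It follows that $\widetilde H\le0$ somewhere on $\Sigma$ if and only if $\widetilde H<0$ at a sample point of $\overline\Sigma$, or $\widetilde H\le0$ at a sample point of $\Sigma$. All these values lie in $\PP$.
\end{proof}

\begin{theorem}\label{thm:verify}
Consider a family of encounters with algebraic data in which no vehicle may stop. Suppose that the entry times $\tau_i(\lambda)$ are semialgebraic and that all clocks are given as time expressions in $(\lambda,x)$. Then it is decidable whether, for every $\lambda\in\Lambda$, every schedule with these entry times is safe.
\end{theorem}
\begin{proof}
Vehicle $i$ can be at $x$ at exactly the times in $[\tau_i+A_i(x),\tau_i+B_i(x)]$, independently of the other vehicles. So $i$ and $j$ can collide if and only if some $(\lambda,x,y)$ with $(x,y)\in C_{ij}(\lambda)$ satisfies $H_-\le0\le H_+$, where
\begin{align*}
H_-&=\tau_i+A_i(x)-\tau_j-B_j(y),\\
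H_+&=\tau_i+B_i(x)-\tau_j-A_j(y).
\end{align*}
Decompose the set of triples with $(x,y)\in C_{ij}(\lambda)$ into cells on which the semialgebraic functions $h,\xi_k$ of both time expressions are continuous. On a cell, the sets $\{H_-\le0\}$ and $\{H_+\ge0\}$ are relatively closed. They cover the cell because $H_-\le H_+$. The cell is connected, so they meet exactly when both are nonempty. Lemma~\ref{lem:expr} decides this.
\end{proof}

\section{Applications}

\subsection{An Exact Runtime Monitor}
Fix an encounter, and take the current positions $\lambda_1,\dots,\lambda_n$ as parameters. Restrict $C_{ij}$ to $x\ge\lambda_i$ and $y\ge\lambda_j$. Make each $\lambda_i$ a waypoint with time $0$, and eliminate the other times. Theorem~\ref{thm:symbolic} gives a quantifier-free formula for exactly those states from which the vehicles can still complete their paths without collision. Besides semialgebraic functions, it uses only the one-variable clocks $A_i$ and $B_i$.

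\subsection{Uncooperative Traffic}
Suppose that vehicle $j$ may not stop and has a known entry time, but chooses its own speed. The others need one schedule that avoids it whatever it does. The proof of Lemma~\ref{lem:order} shows that, on each zone with $j$, either $T(x+)<\tau_j+A_j(y)$ holds throughout, or $\tau_j+B_j(y)<T(x-)$ holds throughout. Replace $j$ by two vehicles with the prescribed paces $a_j$ and $b_j$, both entering at $\tau_j$. Each choice of alternatives is then a precedence. So Theorem~\ref{thm:main} gives an explicit formulation of this problem too, and it is decidable for algebraic data.

\subsection{Turning Maneuvers}
The turning examples of~\cite{KTJ} consist of line segments and circular arcs. Let every aircraft fly a path of this kind, with a fixed number of pieces and at most one revolution per arc. The lengths, centers, radii, entry times, body dimensions, and the sines and cosines of the turn angles may all be symbolic, subject to any semialgebraic constraint. On segments, let the speed lie between positive bounds that are semialgebraic in the parameters. On arcs, let the turn rate lie between \emph{fixed} positive algebraic numbers.

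The angle turned so far on an arc is a sum of four terms $2\arctan\xi_k=\int_0^{\xi_k}2\,ds/(1+s^2)$, one for each quadrant, with $\xi_k\in[0,1]$ semialgebraic. So the clocks are time expressions. By Theorem~\ref{thm:verify}, safety of the whole symbolic family is decidable. The aircraft may turn at the same time and at incommensurable rates.

\subsection{Holding Patterns and Orbits}
Suppose that each vehicle has a prescribed pace and repeats a closed path forever. Vehicle $i$ is then at $x$ at the times $\tau_i+A_i(x)+m\Pi_i$, where $m\ge0$ is an integer and $\Pi_i=A_i(1)$.

\begin{theorem}\label{thm:periodic}
For such periodic motions with algebraic data and algebraic entry times, it is decidable whether a collision ever occurs.
\end{theorem}
\begin{proof}
On a zone of $C_{ij}$, the values of $\tau_j+A_j(y)-\tau_i-A_i(x)$ fill a compact interval $[l,r]$. The sample points in the proof of Lemma~\ref{lem:expr} give $l$ and $r$ as elements of $\PP$. A collision occurs in this zone if and only if $m\Pi_i-m'\Pi_j\in[l,r]$ for some integers $m,m'\ge0$.

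By the Fact and linear algebra over a number field, we can compute all rational linear relations among $\Pi_i,\Pi_j,l$. If $\Pi_i/\Pi_j=p/q$ in lowest terms, the numbers $m\Pi_i-m'\Pi_j$ are exactly the integer multiples of $\Pi_j/q$, and finitely many sign tests settle the question. If the ratio is irrational, these numbers are dense in $\RR$, so $l<r$ implies a collision. In the remaining case $l=r$, the equation $m\Pi_i-m'\Pi_j=l$ has at most one rational solution. We read it off from the relations and check whether it consists of nonnegative integers.
\end{proof}

On a Kepler ellipse with semi-major axis $\alpha$ and gravitational parameter $\kappa$, the speed at distance $\varrho$ from the focus is $\sqrt{\kappa(2/\varrho-1/\alpha)}$. This is semialgebraic. So it is decidable whether two balls on such orbits ever touch, given algebraic orbits, radii, initial positions and $\kappa$.

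\section{Related Work}

The distinction between implicit and explicit formulations, and the idea of reducing a continuum of checks to transition points, come from~\cite{KTJ}. There, a transition point is a place where the path is parallel to a side of the polygon. Ours include the places where the boundary of a chain constraint is parallel to a motion at extreme speeds.

Separating the choice of path from the choice of speed is due to Kant and Zucker~\cite{KZ}. Conflict sets in the plane of two path parameters appear in~\cite{OL}, and passing orders are the priorities of~\cite{Gre}. Ghrist, O'Kane and LaValle~\cite{GOL} compute optimal coordinations exactly for polygonal conflict sets under upper speed limits. For curved paths, the methods of~\cite{SLL,PA} enclose conflicts in boxes, and that of~\cite{AQF} discretizes time. Unlike ours, the models of~\cite{PA,AQF} include acceleration bounds. Kouskoulas et al.~\cite{Kou} verify the timing of nondeterministic aircraft turns and evaluate their timing equations by sound approximations. We know of no earlier exact finite formulation, or decision procedure, for many vehicles with curved conflict sets and two-sided speed limits.

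That a finite system of difference constraints is solvable when it has no violated cycle is classical~\cite{DMP}. Section~\ref{sec:construct} is the usual longest-path construction, carried out on a continuum. The new step is Lemma~\ref{lem:cycle}, which reduces cycles of arbitrary length to a finite set of points that does not depend on $\tau$.

Chang et al.~\cite{Yap} used transcendence theory to compute shortest paths among discs exactly. McCallum and Weispfenning~\cite{McW} decide sentences in which one variable occurs under a function such as $\exp$ or $\arctan$. Lemma~\ref{lem:expr} is in the same spirit, and allows a sum of integrals of algebraic functions of many variables. All the number theory that we use is due to~\cite{HW,SOW}.

\section{Conclusion and Future Work}

For vehicles on fixed semialgebraic paths with speed bounds, collision avoidance has an exact explicit formulation, and it is decidable for algebraic data. We have not implemented the procedure and claim no bound on its running time. Three extensions remain open here: bounded acceleration, strategies that react to an intruder in flight, and quantification over symbolic turn rates. In the last case the integrands depend on the parameters, so the critical points in Lemma~\ref{lem:expr} need not be algebraic.

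\begin{thebibliography}{99}
\bibitem{KTJ} N. Kheterpal, E. Tang and J.-B. Jeannin, ``Automating geometric proofs of collision avoidance with active corners,'' arXiv:2207.07259, 2022.
\bibitem{MW} A. Macintyre and A. J. Wilkie, ``On the decidability of the real exponential field,'' in \emph{Kreiseliana}, A K Peters, 1996.
\bibitem{COW} V. Chonev, J. Ouaknine and J. Worrell, ``On the zeros of exponential polynomials,'' \emph{J. ACM} 70(4), 2023.
\bibitem{GOL} R. Ghrist, J. M. O'Kane and S. M. LaValle, ``Computing Pareto optimal coordinations on roadmaps,'' \emph{Int. J. Robotics Research} 24(11), 2005.
\bibitem{SLL} T. Sim\'eon, S. Leroy and J.-P. Laumond, ``Path coordination for multiple mobile robots: a resolution-complete algorithm,'' \emph{IEEE Trans. Robotics and Automation} 18(1), 2002.
\bibitem{PA} J. Peng and S. Akella, ``Coordinating multiple robots with kinodynamic constraints along specified paths,'' \emph{Int. J. Robotics Research} 24(4), 2005.
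\bibitem{AQF} F. Altch\'e, X. Qian and A. de La Fortelle, ``Time-optimal coordination of mobile robots along specified paths,'' in \emph{Proc. IROS}, 2016.
\bibitem{Kou} Y. Kouskoulas, T. J. Machado, D. Genin, A. Schmidt, I. Papusha and J. Brul\'e, ``Envelopes and waves: safe multivehicle collision avoidance for horizontal non-deterministic turns,'' arXiv:2205.04833, 2022.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{HW} A. Huber and G. W\"ustholz, \emph{Transcendence and Linear Relations of 1-Periods}, Cambridge University Press, 2022.
\bibitem{SOW} E. C. Sert\"oz, J. Ouaknine and J. Worrell, ``Computing transcendence and linear relations of 1-periods,'' arXiv:2505.20397, 2025.
\bibitem{KZ} K. Kant and S. W. Zucker, ``Toward efficient trajectory planning: the path-velocity decomposition,'' \emph{Int. J. Robotics Research} 5(3), 1986.
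\bibitem{OL} P. A. O'Donnell and T. Lozano-P\'erez, ``Deadlock-free and collision-free coordination of two robot manipulators,'' in \emph{Proc. ICRA}, 1989.
\bibitem{Gre} J. Gregoire, \emph{Priority-Based Coordination of Mobile Robots}, Ph.D. thesis, Mines ParisTech, 2014.
\bibitem{DMP} R. Dechter, I. Meiri and J. Pearl, ``Temporal constraint networks,'' \emph{Artificial Intelligence} 49, 1991.
\bibitem{Yap} E.-C. Chang, S. W. Choi, D. Kwon, H. Park and C. K. Yap, ``Shortest path amidst disc obstacles is computable,'' \emph{Int. J. Computational Geometry and Applications} 16, 2006.
\bibitem{McW} S. McCallum and V. Weispfenning, ``Deciding polynomial-transcendental problems,'' \emph{J. Symbolic Computation} 47(1), 2012.
\end{thebibliography}
\end{document}
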